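# A multidirectional exact Steiner tree algorithm that is instance-optimal up to the number of terminals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a graph must be read to compute an optimum Steiner tree for $k$ terminals. The graph is undirected, has positive edge costs and unknown size, and is explored from the terminals. We present a multidirectional variant of the Dijkstra-Steiner algorithm. On every instance, it reads at most $(1+\varepsilon)k$ times as many edges as any correct algorithm, and no factor below $k$ is possible. For fixed $k$ and $\varepsilon$, its run time is near-linear in the number of edges it reads.

For fixed $k$, on almost every $n$-vertex regular graph of fixed degree at least 3 with unit costs, it needs time $n^{1-1/k+o(1)}$ for every terminal set. For typical terminals it reads $\Theta(n^{1-1/k}(\log n)^{4/k-2})$ edges. This is optimal up to a constant factor among algorithms that are correct on all regular graphs.

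## 1 Introduction

An instance of the Steiner tree problem consists of a connected undirected graph $G$, costs $c:E(G)\to\mathbb R_{>0}$ and a set $R\subseteq V(G)$ of terminals. The task is to find a cheapest tree containing $R$. We write $n=|V(G)|$, $m=|E(G)|$ and $k=|R|\ge2$, and $\operatorname{smt}(X)$ is the cost of a cheapest tree containing $X$.

Dreyfus and Wagner [11] solved the problem by computing $\operatorname{smt}(I\cup\{v\})$ for all $I\subseteq R$ and $v\in V(G)$. Erickson, Monma and Veinott [13] obtained these values in time $O(3^kn+2^k(n\log n+m))$. Ding et al. [10] evaluated the recursion in best-first order. The Dijkstra-Steiner algorithm of Hougardy, Silvanus and Vygen [16] adds pruning and future costs, and thereby carries goal-oriented search over from paths to trees. Further pruning rules and lower bounds appear in [14, 17, 18].

These techniques do not by themselves confine the search to a small part of the graph. The nontrivial future costs in [16] are precomputed on all of $G$. Without them, even with its pruning rules, the algorithm scans the ball around each source terminal that reaches up to the nearest other terminal. In a random regular graph, this ball typically holds a constant fraction of the vertices.

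For two terminals, the classical remedy is bidirectional search [21, 22]. Eckerle et al. [12] identified pairs of vertices of which every correct bidirectional search must expand one. Chen et al. [7] used these pairs to come within a factor 2 of the fewest possible expansions. Haeupler et al. [15] proved that bidirectional Dijkstra is instance-optimal on weighted multigraphs; Bertram et al. [2] showed that this can fail for simple graphs on a known vertex set. Alon et al. [1] proved that it reads about $\sqrt n$ edges for most pairs in Ramanujan graphs, and that $\Omega(\sqrt n)$ queries are needed in random regular graphs.

For more terminals, Chour, Rathinam and Ravi [9] search from all terminals at once, but obtain a 2-approximate tree. The sublinear algorithms of [8, 20] estimate the cost from a distance oracle. We know of no instance-optimality result for exact Steiner trees with $k\ge3$, and of no sublinear bound for them on random regular graphs.

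We propose a multidirectional algorithm and analyze it by a parameter $\nu$ of the instance. When the graph is explored from the terminals and its size is unknown, every correct algorithm must read $\nu$ edges. Ours reads at most $(1+\varepsilon)k\nu$ edges and runs in time
$$O\big(k^2\varepsilon^{-1}(3^k\nu+2^k\nu\log\nu)\big).$$
Up to the factor $k^2/\varepsilon$, this is the bound of [13] with the size of the graph replaced by $\nu$. With unit costs, bounded degree and random terminals, $\nu$ behaves as if the search had to go only to depth $\operatorname{smt}(R)/k$. On random regular graphs, this turns the $\sqrt n$ of bidirectional search into $n^{1-1/k}$.

Bidirectional search stops once the radii of its two searches add up to the best known path length. We run one search for each nonempty proper subset of $R$. We stop once, for every partition of $R$, the radii of the parts add up to the best known tree cost. Otherwise we extend the searches of a cheapest partition by one edge each. In the language of [16], the future cost of a label $(v,I)$ is supplied by the searches for subsets of $R\setminus I$.

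Reading a set of items of which every algorithm needs one is the witness set method of Bruce et al. [6], and it also underlies [7]. The new difficulty is that a newly read edge can decrease labels all over the explored graph. We therefore work with outdated labels and recompute them only between phases. The key fact is that outdated labels mislead the algorithm in at most $k-1$ phases.

Section 2 describes the algorithm, and Section 3 contains the matching lower bounds. Section 4 bounds $\nu$ on graphs of bounded degree. Section 5 treats random regular graphs.

## 2 The Algorithm

Graphs are simple and given by incidence lists. An algorithm initially knows only the names of the terminals; in particular, it does not know $n$. It may look up the degree of a known vertex $v$. It may also *read* the $i$-th edge at $v$, which reveals the cost, the other endpoint $w$, and the position of the edge in the list of $w$. Additions and comparisons of costs take unit time.

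A *split* is a partition of $R$ into at least two nonempty sets.

**Definition 1.** A set $W\subseteq E(G)$ is a *witness* if there are a split $I_1,\dots,I_p$ and vertices $v_1,\dots,v_p$, each incident to an edge of $W$, such that
$$\sum_{j=1}^p\operatorname{smt}(I_j\cup\{v_j\})<\operatorname{smt}(R).$$
We denote by $\nu$ the maximum number of pairwise disjoint witnesses.

The split into singletons shows that $\nu\ge1$.

The algorithm is given in Figure 1. It maintains the graph $H$ formed by the terminals and the edges read so far. We write $\operatorname{smt}_H$ for Steiner tree costs in $H$, which may be infinite. For each $\emptyset\ne I\subsetneq R$ there is a Dijkstra search with labels $l(v,I)$ and a set $P_I$ of permanent vertices. This search waits at a vertex $v(I)$ that has an unread edge, and $\theta(I)$ is the label of that vertex.

```
Input: an instance (G,c,R) and ε ∈ [0,1].
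Output: an optimum Steiner tree for R.

 1  H := (R,∅);  s := 0
 2  loop                                              (a phase)
 3     l(v,I) := smt_H(I ∪ {v}) and P_I := ∅
           for all v ∈ V(H) and ∅ ≠ I ⊊ R
 4     U := smt_H(R);  advance
 5     if λ ≥ U then return an optimum Steiner tree for R in H
 6     q := 1 + ⌊εs/(2k)⌋
 7     while q > 0 and λ < U do                       (a step)
 8        choose a split I_1,…,I_p attaining λ
 9        choose an unread edge e_j at v(I_j) for j = 1,…,p
10        read e_1,…,e_p and add them to H (new vertices get labels ∞)
11        s := s+1;  q := q−1;  advance

Procedure advance
12  for all ∅ ≠ I ⊊ R do
13     θ(I) := ∞
14     while some v ∈ V(H) \ P_I has a finite label l(v,I) do
15        choose such a v minimizing l(v,I)
16        if v has an unread edge then
17           v(I) := v;  θ(I) := l(v,I);  leave the while loop
18        P_I := P_I ∪ {v}
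19        for all edges e = {v,w}: l(w,I) := min(l(w,I), l(v,I) + c(e))
20  λ := the minimum of θ(I_1) + … + θ(I_p) over all splits
```
**Fig. 1.** The multidirectional Dijkstra-Steiner algorithm.

Within a phase, the search for $I$ makes vertices permanent in nondecreasing order of their labels, and permanent labels do not change. Hence the following hold after every call of `advance`:

- (a) $l(v,I)\ge\operatorname{smt}(I\cup\{v\})$ for all $v\in V(H)$.
- (b) If $v\in P_I$, then every edge $e=\{v,w\}$ has been read and $l(w,I)\le l(v,I)+c(e)$.
- (c) If $v\in V(H)\setminus P_I$, then $\theta(I)\le l(v,I)$.

The call in line 4 changes no label, because the labels are exact in $H$.

**Lemma 2.** *Consider a moment after a call of `advance`, and let $\emptyset\ne I\subsetneq R$. Let $K_0\subseteq K$ be connected subgraphs of $H$. Suppose that $K_0$ contains $I$ and belonged to $H$ at the start of the phase, and that some vertex of $K$ has an unread edge. Then $\theta(I)\le c(K)$.*

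*Proof.* By (b), $K$ has a vertex outside $P_I$. Take a path $Z$ in $K$ with fewest edges from a vertex $x\in V(K_0)$ to a vertex $u\notin P_I$. It uses no edge of $K_0$, and all its vertices except $u$ are in $P_I$. Line 3 ensures $l(x,I)\le c(K_0)$. By (b) and (c),
$$\theta(I)\le l(u,I)\le c(K_0)+c(Z)\le c(K).\qquad\square$$

**Theorem 3.** *The algorithm returns an optimum Steiner tree. Moreover, whenever it does not return in line 5, we have $\lambda<\operatorname{smt}(R)$ there.*

*Proof.* Suppose that $U>\operatorname{smt}(R)$ in line 5, and let $T$ be an optimum Steiner tree. Then $T$ has an unread edge. Delete all unread edges from $T$. Since all leaves of $T$ are terminals, the components containing terminals induce a split. Each of these components lies in $H$ and has a vertex with an unread edge. Lemma 2 with $K=K_0$ shows that $\lambda$ is at most their total cost. So $\lambda<\operatorname{smt}(R)<U$.

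Thus the algorithm returns only if $U=\operatorname{smt}(R)$. If it does not return, then $\lambda<\operatorname{smt}(R)$, both for $U>\operatorname{smt}(R)$ and for $U=\operatorname{smt}(R)$. In that case it reads a new edge, so it terminates. $\square$

Later in a phase, the labels ignore some trees that have meanwhile appeared in $H$, and $\lambda$ can be too large. We say that a phase *overshoots* if it performs a step and $\lambda\ge\operatorname{smt}(R)$ holds after one of its calls of `advance`.

**Lemma 4.** *At most $k-1$ phases overshoot.*

*Proof.* Consider line 5 of the last phase that performs a step, and let $I_1,\dots,I_p$ attain $\lambda$. Put $v_j=v(I_j)$. The labels are exact in $H$, so by Theorem 3 there are trees $T_j$ containing $I_j\cup\{v_j\}$ with
$$\sum_jc(T_j)=\lambda<\operatorname{smt}(R).$$
Each $v_j$ has an edge that is unread throughout all earlier phases.

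At any moment of an earlier phase, delete the unread edges from each $T_j$, and partition $I_j$ according to the resulting components of $T_j$. Together these partitions form a split $\Pi$. As edges are read, $\Pi$ can only get coarser, so it changes at most $k-2$ times.

It remains to show that an earlier phase in which $\Pi$ does not change does not overshoot. Consider a moment after a call of `advance` in such a phase. For $I\in\Pi$ with $I\subseteq I_j$, let $K_0$ be the component of $T_j$ containing $I$ at the start of the phase, and let $K$ be the current one. Either $K=T_j$, which contains $v_j$, or $K$ is incident to a deleted edge. In both cases Lemma 2 gives $\theta(I)\le c(K)$. Different parts of $\Pi$ within $I_j$ have disjoint components in $T_j$. Therefore
$$\lambda\le\sum_{I\in\Pi}\theta(I)\le\sum_jc(T_j)<\operatorname{smt}(R).\qquad\square$$

**Theorem 5.** *The algorithm reads at most $(1+\varepsilon)k\nu$ edges. For $\varepsilon>0$ it can be implemented to run in time $O(k^2\varepsilon^{-1}(3^k\nu+2^k\nu\log\nu))$.*

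*Proof.* Let $S$ be the total number of steps. Call a step *good* if $\lambda<\operatorname{smt}(R)$ at its beginning. By (a), the edges read in a good step form a witness. These witnesses are disjoint, so at most $\nu$ steps are good.

The first step of each phase is good by Theorem 3. All steps that are not good lie in overshooting phases. Hence Lemma 4 gives
$$S\le\nu+(k-1)\frac{\varepsilon S}{2k},\qquad\text{so}\qquad S\le\frac{\nu}{1-\varepsilon/2}\le(1+\varepsilon)\nu .$$
Each step reads at most $k$ edges, which proves the first claim.

Now consider a phase in which the counter $s$ goes from $s_0$ to $s_1$. Throughout this phase, $H$ has $O(ks_1)$ vertices and edges. We compute the labels and $U$ by the algorithm of [13]. For each $I$, all calls of `advance` in the phase together form one run of Dijkstra's algorithm. Line 20 takes $O(3^k)$ time by dynamic programming over subsets. Vertex names and read positions are kept in balanced search trees. So the phase takes time
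$$O\big(ks_1(3^k+2^k\log(ks_1))\big).$$

If the phase ends with $q=0$, then $s_1-s_0\ge\varepsilon s_0/(2k)$, and thus $s_1\le(1+2k/\varepsilon)(s_1-s_0)$. Every other phase either returns or ends with $\lambda\ge U\ge\operatorname{smt}(R)$. By Lemma 4 there are at most $k$ such phases. Hence the values $s_1$ of all phases sum to $O(kS/\varepsilon)$. The bound follows from $S\le2\nu$ and $2^k\log k=O(3^k)$. $\square$

## 3 Lower Bounds

Let $0\le\delta<1/2$. A randomized algorithm is *$\delta$-correct* if it outputs the value $\operatorname{smt}(R)$ with probability at least $1-\delta$ on every instance with $k$ terminals. Its computation time is not restricted.

**Lemma 6.** *For every witness $W$, a $\delta$-correct algorithm reads an edge of $W$ with probability at least $1-2\delta$.*

*Proof.* For a small $\eta>0$, replace each $e\in W$ by a path with three edges of costs $\eta$, $c(e)-2\eta$ and $\eta$. Join all new vertices to one further new vertex $z$ by edges of cost $\eta$. The old vertices keep their degrees, and all other edges keep their list positions.

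In the new graph $G'$, each $v_j$ of Definition 1 has distance at most $2\eta$ from $z$. So for small $\eta$, the optimum of $G'$ is less than that of $G$.

Run the algorithm on $G$ and $G'$ with the same random bits. Unless it reads an edge of $W$ on $G$, both runs give the same output, and one of them is wrong. This has probability at most $2\delta$. $\square$

Summing over $\nu$ disjoint witnesses and using Theorem 5, we obtain instance optimality.

**Theorem 7.** *On every instance, every $\delta$-correct algorithm reads at least $(1-2\delta)\nu$ edges in expectation. Hence the multidirectional Dijkstra-Steiner algorithm reads at most $(1+\varepsilon)k/(1-2\delta)$ times this expected number.* $\square$

With $\delta=\varepsilon=0$ the factor is exactly $k$. It cannot be improved, even with randomization.

**Theorem 8.** *Suppose that, on every instance with $k$ terminals, a $\delta$-correct algorithm $\mathcal A$ reads in expectation at most $\alpha$ times as many edges as any correct deterministic algorithm. Then $\alpha\ge(1-2\delta)k$.*

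*Proof.* Join the terminals $r_1,\dots,r_k$ to a vertex $z$ by edges of cost 1. Attach to each $r_i$ a path, consisting of an *entry edge* of cost $1-1/k$ followed by $N_i\ge1$ *tail edges*. The $t$-th tail edge costs $2^{-t}/k$. The graph is a tree, and $\operatorname{smt}(R)=k$. Choose the $N_i$ independently with $\Pr[N_i=t]=\mu(1-\mu)^{t-1}$. Vertex names and list orders are chosen so that they reveal nothing about the $N_i$.

Each path costs less than 1, so the last edges of the $k$ paths form a witness. Whenever $\mathcal A$ reads a new tail edge, this edge is the last of its path with conditional probability $\mu$. By Lemma 6, $\mathcal A$ reads at least $(1-2\delta)/\mu$ edges on average.

Let $\mathcal A_i$ read the edges at $z$, the entry edges, and the tail edges of the $i$-th path. If the costs and degrees it sees are as described, it outputs $k$. Otherwise it reads the whole graph.

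We check that $\mathcal A_i$ is correct on all instances. Suppose that it outputs $k$ early, and let $T$ be an optimum tree. The $i$-th path is a dead end, so $T$ contains $\{r_i,z\}$. Let $M$ be the set of terminals whose edge to $z$ is not in $T$; then $|M|\le k-1$. If $M=\emptyset$, then $c(T)\ge k$. Otherwise $T$ contains the entry edges of all terminals in $M$. It also contains the entry edge of the last terminal on a path in $T$ from $M$ to $z$, and this terminal is not in $M$. Thus
$$c(T)\ge k-|M|+(|M|+1)(1-1/k)\ge k .$$

On our instances, the best of the algorithms $\mathcal A_i$ reads $2k+\min_iN_i$ edges. Taking expectations gives
$$\frac{1-2\delta}{\mu}\le\alpha\left(2k+\frac1{1-(1-\mu)^k}\right).$$
Multiply by $\mu$ and let $\mu\to0$. $\square$

## 4 Graphs of Bounded Degree

From now on, all costs are 1 and all degrees are at most $\Delta\ge3$. We put $b=\Delta-1$ and $\Lambda=\log_bn$. We fix $k$, $\Delta$ and $\varepsilon=1$, and hidden constants may depend on $k$ and $\Delta$. The algorithm then reads $O(\nu)$ edges in time $O(\nu\log(2\nu))$. It remains to bound $\nu$.

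**Lemma 9.** *Let $t$ be a real function on the nonempty proper subsets of $R$ such that $\sum_jt(I_j)\ge\operatorname{smt}(R)$ for every split. Then*
$$\nu\le\Delta\sum_{\emptyset\ne I\subsetneq R}\big|\{v:\operatorname{smt}(I\cup\{v\})<t(I)\}\big| .$$

*Proof.* In Definition 1, some $j$ must satisfy $\operatorname{smt}(I_j\cup\{v_j\})<t(I_j)$. So every witness contains an edge at one of the counted vertices. $\square$

**Lemma 10.** *For $1\le j\le k$ and $L\ge0$, the number of vertex tuples $(x_0,\dots,x_j)$ with $\operatorname{smt}(\{x_0,\dots,x_j\})\le L$ is $O(n(L+1)^{2j-2}b^L)$.*

*Proof.* An optimum tree is built from $x_0$ by adding $j$ paths, possibly of length zero, where the $i$-th path ends in $x_i$. The first path starts in $x_0$. Each later one starts in one of at most $L+1$ vertices. At most $2b^\ell$ paths of length $\ell$ start in a given vertex. There are at most $(\ell+1)^{j-1}$ ways to distribute a total length $\ell$ among the paths. Sum over $\ell\le L$. $\square$

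A ball of radius $\rho$ has $O(b^\rho)$ vertices. The next theorem shows that, for most terminal sets, the whole search is no larger than this bound for $\rho=\operatorname{smt}(R)/k$.

**Theorem 11.** *Let $G$ be connected with maximum degree at most $\Delta$ and unit costs. Let $R$ be a uniformly random set of $k$ vertices, and put $\beta=b^{\operatorname{smt}(R)/k}$. For every $0<\delta<1$, with probability at least $1-\delta$ we have $\nu=O(\beta/\delta)$ or $\beta>n/\Lambda^2$.*

In the second case, trivially $\nu\le m=O(\beta\Lambda^2)$.

*Proof.* We may assume that $n$ is large. Let $\rho_0=\lceil\log_b(n/\Lambda^2)\rceil$. For $I\subsetneq R$ and an integer $0\le\rho\le\rho_0$, let $N_I(\rho)$ be the number of vertices $v$ with $\operatorname{smt}(I\cup\{v\})\le|I|\rho$.

For $|I|=1$ we always have $N_I(\rho)=O(b^\rho)$. For $2\le j<k$, Lemma 10 gives
$$\mathbb E\sum_{|I|=j}N_I(\rho)=O\big(n^{1-j}\Lambda^{2j-2}b^{j\rho}\big)=O\big(b^\rho(\Lambda^2b^\rho/n)^{j-1}\big).$$
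Summing a geometric series shows that
$$\sum_{\rho\le\rho_0}\ \sum_{2\le|I|<k}N_I(\rho)\,b^{-\rho}$$
has expectation $O(1)$. So with probability at least $1-\delta$, we have $N_I(\rho)=O(b^\rho/\delta)$ for all $I$ and $\rho\le\rho_0$ simultaneously.

If $\beta\le n/\Lambda^2$, then $\rho=\lceil\operatorname{smt}(R)/k\rceil$ is at most $\rho_0$. Apply Lemma 9 with $t(I)=|I|\rho$. $\square$

For $k=2$, a bound of the following kind is due to Alon et al. [1].

**Corollary 12.** *In a $\Delta$-regular Ramanujan graph with unit costs, $\nu=O(n^{1-1/k}\log^3n)$ for all but an $o(1)$ fraction of the sets of $k$ terminals.*

*Proof.* By Lubetzky and Peres [19], for each vertex all but $o(n)$ vertices are within distance $\Lambda+3\log_b\log n$. So almost all terminal sets have $\operatorname{smt}(R)\le(k-1)(\Lambda+3\log_b\log n)$, that is, $\beta\le n^{1-1/k}(\log n)^{3-3/k}$. Use Theorem 11 with $\delta=(\log n)^{-3/k}$. $\square$

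## 5 Random Regular Graphs

Let $G$ be a uniformly random simple $\Delta$-regular graph on $\{1,\dots,n\}$, where $\Delta n$ is even. We first determine the complexity for typical terminals, and then bound it for all terminal sets at once.

We compute in the configuration model [3]. Every vertex has $\Delta$ ports, and the ports are matched uniformly at random. The result is simple with probability bounded away from zero, and conditioned on this it is distributed as $G$. So upper bounds on probabilities carry over to $G$ up to a constant factor. By Bollobás and Fernandez de la Vega [4], with probability $1-o(1)$ the graph $G$ is connected and has diameter at most $\Lambda+\log_b\Lambda+O(1)$.

A *pattern* is a connected multigraph $J$ of maximum degree at most $\Delta$, with a set $I\subseteq\{1,\dots,n\}$ of *roots* among its vertices. A *copy* of $J$ maps its vertices injectively to $\{1,\dots,n\}$, fixing the roots. It maps the edge ends at each vertex injectively to the ports of the image, so that every edge becomes a matched pair.

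Let $v(J)$ and $e(J)$ count vertices and edges, and let $(\Delta)_d=\Delta(\Delta-1)\cdots(\Delta-d+1)$. Uniformly for $e(J)=O(\Lambda)$, the expected number of copies is
$$(1+o(1))\,n^{v(J)-|I|}(\Delta n)^{-e(J)}\prod_{x\in V(J)}(\Delta)_{\deg x}.\tag1$$
Define
$$w(J)=b^{e(J)}n^{v(J)-e(J)-|I|}.$$
Since $(\Delta)_d\le\Delta b^{d-1}$ and $v(J)-e(J)\le1$, the expectation (1) is at most $2w(J)$ for large $n$. We use the same definition of $w$ for disconnected graphs containing $I$. Then
$$w(J\cup J')=\frac{w(J)\,w(J')}{w(J\cap J')}.\tag2$$

We need the optimum up to an additive constant. Put
$$L^*=(k-1)\Lambda-(2k-4)\log_b\Lambda,\qquad Q=b^{L^*/k}=n^{1-1/k}\Lambda^{4/k-2}.$$
For complete graphs with random costs, the analogue of the leading term of $L^*$ is due to Bollobás et al. [5].

**Lemma 13.** *Let $R=\{1,\dots,k\}$. For every $\delta>0$ there is an $a$ such that, for large $n$, we have $|\operatorname{smt}(R)-L^*|\le a$ with probability at least $1-\delta$.*

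*Proof.* By symmetry and Lemma 10 with $j=k-1$, we have $\Pr[\operatorname{smt}(R)\le L^*-a]=O(b^{-a})$.

For the upper bound, fix an integer $a\ge0$ and put $L=\lceil L^*\rceil+a$. Fix a tree with leaf set $R$ and $k-2$ inner vertices of degree 3. It has $2k-3$ edges. A *shape* is a subdivision of this tree with $L$ edges in which every edge at a leaf has become a path, called a *leg*, of length at least $(1-1/k-1/k^2)\Lambda$. For $k\ge3$, these constraints leave $\Lambda/k-O(\log\Lambda)$ edges to distribute freely. For $k=2$ there is one shape. So there are $\Theta(\Lambda^{2k-4})$ shapes.

Let $X$ count the copies of all shapes, with roots $R$. A shape $\sigma$ has $w(\sigma)=b^Ln^{1-k}$, and by (1) it has $\Theta(w(\sigma))$ copies in expectation. Hence $\mathbb EX=\Theta(b^a)$, with constants independent of $a$.

Two copies of shapes $\sigma$ and $\sigma'$ intersect in a forest $F$ containing $R$. They form a copy of the pattern $J$ obtained by gluing $\sigma$ and $\sigma'$ along $F$. Each component of $F$ has at most $k$ leaves, and the gluing is determined by the positions of these leaves in $\sigma$ and $\sigma'$. So there are at most $(L+1)^{2k\kappa}$ gluings in which $F$ has $\kappa$ components.

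By (2), $w(J)=w(\sigma)w(\sigma')/w(F)$. A component of $F$ with $f$ edges and $j$ terminals contributes the factor $b^{-f}n^{j-1}$ to $1/w(F)$. We distinguish three cases.

*Case 1: a component contains all terminals.* Then the two copies coincide. Such pairs contribute $\mathbb EX$ to $\mathbb EX^2$.

*Case 2: every component has exactly one terminal and fewer than $\Lambda/k^2$ edges.* The components are initial pieces of the legs, and the gluing is determined by their lengths $f_1,\dots,f_k$. Compare (1) for $J$ with the product of (1) for $\sigma$ and $\sigma'$. The ratio is $(1+o(1))\prod_i\pi(f_i)$, where
$$\pi(0)=\frac{(\Delta)_2}{\Delta^2}=\frac b\Delta,\qquad 
\pi(f)=\Delta^f\cdot\frac1\Delta\cdot\frac1{(\Delta b)^{f-1}}\cdot\frac{(\Delta)_3}{(\Delta b)^2}=\frac{b-1}{\Delta b^f}\quad(f\ge1).$$
Here $\Delta^f$ accounts for the $f$ identified edges and $f$ identified non-roots. The other three factors account for the ports at the terminal, at the inner vertices of the piece, and at its end. Since $\sum_{f\ge0}\pi(f)=1$, these pairs contribute at most $(1+o(1))(\mathbb EX)^2$.

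*Case 3: all other gluings.* A component with $2\le j<k$ terminals contains their legs. It therefore has
$$f\ge j(1-1/k-1/k^2)\Lambda\ge(j-1+1/k^2)\Lambda,$$
and its factor is at most $n^{-1/k^2}$. The same bound holds if $j=1$ and $f\ge\Lambda/k^2$. A component with $j=0$ has factor at most $1/n$, and there are at least $\kappa-k$ of these. No factor exceeds 1. So these pairs contribute
$$O(b^{2a})\sum_{\kappa\ge1}(L+1)^{2k\kappa}\,n^{-\max(1/k^2,\,\kappa-k)}=o(1).$$

Chebyshev's inequality now gives $\Pr[X=0]\le1/\mathbb EX+o(1)=O(b^{-a})+o(1)$. If $X>0$, then $\operatorname{smt}(R)\le L$. $\square$

Lemma 6 adds vertices and very cheap edges to the graph. The lower bound in the next theorem needs neither.

**Theorem 14.** *Let $R=\{1,\dots,k\}$. For every $\delta>0$ there is an $A$ such that, for large $n$, the following hold with probability at least $1-\delta$.*

1. *The multidirectional Dijkstra-Steiner algorithm reads at most $AQ$ edges of $G$ and runs in time $O(AQ\log n)$.*
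2. *Let $\mathcal A$ be any algorithm that outputs $\operatorname{smt}(R)$ with probability at least $2/3$ on every simple $\Delta$-regular unit-cost graph on $\{1,\dots,n\}$ in which $R$ lies in one component. Then $\mathcal A$ reads at least $Q/A$ edges of $G$ in expectation, even if it knows $n$ and may read at any vertex.*

*Proof.* Constants in this proof may depend on $\delta$. By Lemma 13, we may assume $b^{\operatorname{smt}(R)/k}=\Theta(Q)$, which is less than $n/\Lambda^2$. By symmetry, we may regard $R$ as random. So the first claim follows from Theorems 5 and 11.

For the second claim, let $\rho=\lfloor\operatorname{smt}(R)/k\rfloor-1$, and let $B_i$ be the ball of radius $\rho$ around terminal $i$. Apply Lemma 13 with two terminals, symmetry and Markov's inequality. For a suitable constant $a$, with probability arbitrarily close to 1, each terminal has at least $n/2$ vertices within distance $\Lambda+a$. For terminal $i$, these vertices lie within distance $\Lambda+a-\rho$ of $B_i$. Hence $|B_i|=\Omega(b^\rho)=\Omega(Q)$. Fix a graph $G$ with these properties, and put $B=\min_i|B_i|$.

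For each $v\in B_i$, fix a shortest path from $i$ to $v$. Choose $v_i\in B_i$ independently and uniformly, and let $Z_i$ be its path. Condition on the event that $v_i$ has distance at least 4 from $Z_j$ for all $i\ne j$. This event fails with probability $O(\rho/B)$, which is at most $1/2$ for large $n$.

Since $\Delta\ge3$, each $v_i$ has two edges $\{v_i,x_i\}$ and $\{v_i,y_i\}$ that are not on $Z_i$. For $i=1,\dots,k-1$, replace
$$\{v_i,x_i\},\ \{v_{i+1},y_{i+1}\}\qquad\text{by}\qquad\{v_i,v_{i+1}\},\ \{x_i,y_{i+1}\},$$
using the same list positions. By the distance condition, the new graph is simple and $\Delta$-regular, and it still contains all $Z_i$. These paths and the path $v_1,\dots,v_k$ connect $R$ with at most $k\rho+k-1<\operatorname{smt}(R)$ edges.

As in Lemma 6, for each choice of the $v_i$, the run of $\mathcal A$ on $G$ reads a removed edge with probability at least $1/3$. A fixed edge is removed only if one of its endpoints is some $v_i$. This has conditional probability at most $4k/B$. Averaging over the $v_i$ shows that $\mathcal A$ reads at least $B/(12k)=\Omega(Q)$ edges in expectation. $\square$

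Finally, the exponent $1-1/k$ holds even if the terminals are chosen after seeing the graph. Such terminals may be clustered, so we use Lemma 9 with a different function $t$. The proof counts extensions of rooted graphs, in the spirit of Spencer [23].

**Theorem 15.** *For every fixed $\gamma>0$, with probability $1-o(1)$ the graph $G$ satisfies $\nu\le n^{1-1/k+\gamma}$ for all sets of $k$ terminals.*

*Proof.* Put $D=\Lambda+2\log_b\Lambda$, so that $b^D=n\Lambda^2$. With probability $1-o(1)$, the diameter is at most $D$. In that case let
$$t(I)=\operatorname{smt}(I)+(1-1/k)D.$$
For every split into $p\le k$ parts,
$$\operatorname{smt}(R)\le\sum_j\operatorname{smt}(I_j)+(p-1)D\le\sum_jt(I_j),$$
so Lemma 9 applies.

Fix a vertex set $I$ with $1\le|I|<k$ and an integer $0\le g\le(k-1)D$. Call a tree $T$ containing $I$ *admissible* if

- (i) at most one leaf of $T$ is outside $I$,
- (ii) $e(T)\le g+(1-1/k)D$, and
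- (iii) every subforest $F$ of $T$ that contains $I$ and has $\kappa$ components satisfies $e(F)+(\kappa-1)D\ge g$.

Let $Y$ be the number of admissible subtrees of $G$. Suppose that the diameter is at most $D$ and $\operatorname{smt}(I)=g$. Then every vertex $v$ counted for $I$ in Lemma 9 lies on an admissible tree, namely an optimum tree for $I\cup\{v\}$. Each admissible tree has $O(\Lambda)$ vertices. So it suffices to show that, with probability $1-o(1)$, we have $Y\le n^{1-1/k+\gamma/2}$ for all $I$ and $g$.

Let $h=\lceil2k/\gamma\rceil$ and $y=2hk+2$. Recall that a connected graph $J$ has cycle rank $e(J)-v(J)+1$. Patterns with $O(\Lambda)$ edges and boundedly many leaves, roots and cycle rank are subdivisions of boundedly many multigraphs. So there are only $\Lambda^{O(1)}$ of them. In each, any two vertices are joined by boundedly many paths, so each has $\Lambda^{O(1)}$ subtrees with at most $k$ leaves.

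A union of $h$ admissible trees is connected and has at most $2hk\Lambda$ edges. If its cycle rank is at least $y$, it contains a connected subgraph without leaves of cycle rank exactly $y$. As a pattern without roots, this subgraph has $w\le n^{2hk+1-y}=1/n$. So with probability $1-o(1)$ no such subgraph exists. Then, for all $I$ and $g$, the power $Y^h$ equals the number $Y_h$ of $h$-tuples of admissible trees whose union has cycle rank less than $y$.

We bound $\mathbb EY_h$ in the configuration model. Consider a pattern $J=T_1\cup\dots\cup T_h$ with roots $I$, admissible trees $T_i$ and cycle rank less than $y$. There are $\Lambda^{O(1)}$ choices for the pattern and the trees. Let $J_0$ be the edgeless graph on $I$, so $w(J_0)=1$, and let $J_i=J_{i-1}\cup T_i$. Let $F_i=T_i\cap J_{i-1}$ have $\kappa_i$ components. By (2), (ii) and (iii),
$$\frac{w(J_i)}{w(J_{i-1})}=b^{e(T_i)-e(F_i)}n^{1-\kappa_i}\le b^{(1-1/k)D+(\kappa_i-1)D}n^{1-\kappa_i}\le n^{1-1/k}\Lambda^{2\kappa_i}.$$
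We have $\kappa_1=|I|$. For $i\ge2$, adding $T_i$ raises the cycle rank by $\kappa_i-1$. Hence $\sum_i\kappa_i$ is bounded, and
$$\mathbb EY_h\le n^{(1-1/k)h}\Lambda^{O(1)}.$$
By Markov's inequality, $Y_h>n^{(1-1/k+\gamma/2)h}$ has probability at most $n^{-k}\Lambda^{O(1)}$. A union bound over the $O(n^{k-1}\Lambda)$ pairs $(I,g)$ completes the proof. $\square$

## 6 Discussion

On a random regular graph, $k-1$ bidirectional searches connect typical terminals after reading $O(\sqrt n)$ edges. By Theorem 14, computing the optimum for $k\ge3$ raises the exponent from $1/2$ to $1-1/k$, and no further.

The lower bounds of Section 3 use that the vertex set is not known in advance, which differs from the model of [15]. Theorem 14 does not need this assumption. It does not, however, cover heuristics that may fail on some graphs.

We have not implemented the algorithm. It also uses no outside information, such as the coordinates of a routing grid. We leave open whether it can be combined with a given valid lower bound in the sense of [16] while remaining instance-optimal among algorithms that know this bound.
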